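# The price of fidelity: sharp convergence rates of Gibbs samplers for Bayesian Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One iteration of a Gibbs sampler for Gaussian process (GP) regression can be carried out in nearly linear time and almost to machine precision. The number of iterations that such a sampler needs has not been known. We determine it, up to constant factors, for the squared exponential kernel on an interval, with arbitrary inputs and unknown variance, length-scale and noise precision.

Let $m_f$ be the effective rank of the covariance matrix at the level of the numerical nugget, and $m_y$ its effective rank at the level of the noise. With high probability under the model, the relaxation time is of order $(m_f/m_y)^3$. For $n$ equally spaced inputs, the sampler based on the exact covariance needs $n^{3-o(1)}$ iterations. With a nugget $n^{-a}$ it needs of order $(1+a)^3$, however large $n$ is, while the expected Kullback–Leibler error of the posterior is $\mathcal O(n^{1-2a})$. If the length-scale is restricted to a fixed grid, the exact sampler needs $e^{cn^2}$ iterations. These results rest on an asymptotic formula for the Fisher information that holds uniformly over designs and nuggets, including a nugget of zero.

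## 1 Introduction

Bayesian GP regression is commonly fit by alternating between the latent function and its hyperparameters. Much effort has gone into making each iteration cheap, through low-rank compression [3] or hierarchical matrices [2]. Moran and Wheeler [1] draw the latent function at $n$ univariate inputs in $\mathcal O(n\log^2n)$ operations, with a Kullback–Leibler (KL) error that can be made arbitrarily small. Their target is the exact Gibbs sampler, and they add a small nugget only to control conditioning.

A cheap iteration gives a fast algorithm only if few iterations are needed. We show that the exact sampler is very slow, and that the nugget governs the rate of convergence. For equally spaced inputs our results are as follows.

| Covariance of the latent function | Prior on the length-scale | Relaxation time |
|---|---|---|
| exact | fixed grid | at least $\exp(cn^2)$ |
| nugget $n^{-a}$, $a$ large | fixed grid | at least $\exp\{c(\log n/\log\log n)^2\}$ |
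| exact | continuous | of order $(n\log\log n/\log n)^3$ |
| nugget $n^{-a}$ | continuous | of order $(1+a)^3$ |

The last two rows are cases of one formula that holds for every design. Informally, the number of iterations is the cube of the ratio between the digits retained in the covariance and the digits resolved by the data. Polynomially small error is therefore compatible with a bounded relaxation time, and zero error is not.

The reason is that a squared exponential path seen through $m$ effective degrees of freedom carries information $m^3/4$ about $\log\rho$, where $\rho$ is the inverse squared length-scale. This holds wherever the inputs lie. The sampler thus takes steps of size $m_f^{-3/2}$ across a posterior of width $m_y^{-3/2}$. To obtain a global convergence rate we must also exclude secondary modes and control the sampler far from the true parameter.

Section 2 gives the model and reviews earlier work. Section 3 states the information formula, Section 4 the convergence results, and Section 5 their limitations. Proofs are in the Appendix.

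## 2 Gaussian process models

### 2.1 Gaussian process regression

Let $x_1,\dots,x_n\in[-1,1]$ be distinct, and let $K_\rho$ have entries $\exp\{-\rho(x_i-x_j)^2\}$. For a nugget $\delta\ge0$ the model is
$$
y\mid f\sim\mathrm N(f,\tau^{-1}I),\qquad f\sim\mathrm N(0,\sigma^2K_\rho+\delta I).\tag{1}
$$
We use the coordinates $\theta=(s,t,r)$, where
$$
s=\log(\sigma^2/\sqrt\rho),\qquad t=-1/\rho,\qquad r=-\log\tau .
$$
Fourier inversion gives
$$
G:=\sigma^2K_\rho=\int_{\mathbb R}e^{s+t\omega^2/4}E(\omega)\,d\omega,\qquad E(\omega)_{ij}=\frac{\cos\omega(x_i-x_j)}{\sqrt{4\pi}} .\tag{2}
$$
Each $E(\omega)$ is positive semidefinite, so $G$ is increasing and convex in $s$ and $t$ in the semidefinite order.

The prior on $\theta$ has a density that is bounded above and away from zero on a fixed compact box $\Theta$, on which $t<0$. Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $\Theta$ and the prior unless stated otherwise. They never depend on $n$, the inputs or $\delta$.

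The *effective rank* at level $v\ge0$ is
$$
m(v)=\operatorname{tr}G(G+vI)^{-1},
$$
so that $m(0)=n$. We put $m_f=m(\delta)$ and $m_y=m(\delta+\tau^{-1})$, both evaluated at the center of $\Theta$.

### 2.2 Existing results

The link between the convergence of a Gibbs sampler and the fraction of missing information is classical [4, 5]. Roberts and Stramer [6] showed for diffusions that finer imputation can slow a sampler without limit. For GP hyperparameters, slow mixing is well documented empirically [7, 8], and Neal [9] observed that added jitter can help sampling.

The closest rigorous results are those of Agapiou et al. [10] and Ascolani and Zanella [11]. The former show that a variance hyperparameter slows linearly with the dimension of the discretization. The latter obtain dimension-free warm-start bounds for hierarchical models from Bernstein–von Mises theorems. We know of no matching upper and lower bounds for an unknown length-scale, or of any result giving their dependence on the nugget.

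On the estimation side, Loh and Lam [12] proved consistency for the length-scale of this kernel on regular grids, and Xu and Stein [13] studied its likelihood for deterministic responses. Qaqish, Banerjee and Li [14] recently developed an asymptotic theory of maximum likelihood for it. Corollary 3.2 overlaps with that work and is included as a by-product. The sampler requires estimates that are uniform in the design and in the nugget down to zero, together with control of the likelihood on the whole parameter space.

## 3 Information in the covariance matrix

Let $\Sigma=G+vI$. For a direction $w$ in parameter space define
$$
T_w=\Sigma^{-1/2}(\partial_w\Sigma)\Sigma^{-1/2},\qquad U_w=\Sigma^{-1/2}(\partial_w^2\Sigma)\Sigma^{-1/2}-T_w^2 .
$$
The Fisher information of $\mathrm N(0,\Sigma)$ in direction $w$ is $\frac12\operatorname{tr}T_w^2$, and $\operatorname{tr}U_w=\partial_w^2\log\det\Sigma$. We write $T_s,T_t$ for the coordinate directions. Clearly $0\preceq T_s\preceq I$ and $\operatorname{tr}T_s=m(v)$.

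**Theorem 3.1.** Let the inputs and $v\ge0$ be arbitrary, and suppose that $m=m(v)\ge C$. For $w=(w_s,w_t)$ put $|w|^2=w_s^2+m^2w_t^2$. Then:

(a) $0\preceq T_t\preceq CmI$ and $\operatorname{tr}T_t=\frac12\rho m^2+\mathcal O(m)$;

(b) $\operatorname{tr}T_w^2=mw_s^2+\rho m^2w_sw_t+\frac12\rho^2m^3w_t^2+\mathcal O(\sqrt m\,|w|^2)$;

(c) $U_w\succeq0$ and $\operatorname{tr}U_w=\mathcal O(\sqrt m\,|w|^2)$.

Moreover, $1+m(v)$ changes by at most a constant factor when $(s,t)$ moves through the box or $\log v$ changes by a bounded amount.

*Proof.* See Appendix.

To leading order, the design enters only through $m$. The proof shows that any $k$ inputs carry nearly the same information as the first $k$ Taylor coefficients at a single point. This is familiar when the inputs coalesce [16], but here no such limit is taken. A determinantal average over subsets of the inputs then handles the nugget.

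**Corollary 3.2.** Suppose one observes a draw from $\mathrm N(0,\sigma^2K_\rho+vI)$, where $v\ge0$ is known and may depend on $n$. Suppose that the true $(s,t)$ is a fixed interior point, at which $m=m(v)\to\infty$. Then the maximum likelihood estimator over the box satisfies
$$
\begin{pmatrix}m^{1/2}\log(\hat\sigma^2/\sigma^2)\\ m^{3/2}\log(\hat\rho/\rho)\end{pmatrix}\Rightarrow\mathrm N\left(0,\begin{pmatrix}4&-4\\-4&8\end{pmatrix}\right).
$$
For noiseless observations this holds with $m=n$, for every sequence of designs.

*Proof.* See Appendix.

## 4 Convergence of Gibbs samplers

### 4.1 Gibbs sampler

One iteration draws $f$, $r$, $s$ and $t$ in turn from their full conditionals under (1). These are the four steps of [1], with three changes:

- The prior is continuous and compactly supported.
- The nugget is not multiplied by $\sigma^2$.
- The length-scale step holds $\sigma^2/\sqrt\rho$ fixed.

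Let $P$ be the Markov operator of one iteration, acting on $L^2$ of the posterior. The *relaxation time* is
$$
t_{\rm rel}=\min\{k\ge1:\ \|P^kg\|\le\tfrac12\|g\|\text{ for every }g\text{ with posterior mean zero}\}.
$$
If the initial density of $\theta$ is at most $W$ times its posterior density, then $\mathcal O(t_{\rm rel}\log(2W/\varepsilon))$ iterations give total variation error at most $\varepsilon$.

**Theorem 4.1.** There are constants $\delta_0,c,C>0$ with the following property. Let the inputs be arbitrary, let $0\le\delta\le\delta_0$, and suppose that $m_y\ge C$. Draw $\theta$ from the prior and $y$ from (1). Then, with probability at least $1-C/m_y$,
$$
c\left(\frac{m_f}{m_y}\right)^3\le t_{\rm rel}\le C\left(\frac{m_f}{m_y}\right)^3 .
$$
Suppose further that the chain starts uniformly on the part of $\Theta$ where $t$ is within $1/m_y$ of its largest value and $r$ is within $n^{-1/2}$ of a $\sqrt n$-consistent estimate. Then $\log W=\mathcal O_P(m_y^2)$ as $m_y\to\infty$.

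*Proof.* See Appendix.

The starting distribution uses no knowledge of the variance or the length-scale.

### 4.2 Approximation fidelity

**Corollary 4.2.** Let the inputs be equally spaced on $[-1,1]$. The following hold with probability tending to one.

(a) If $\delta=0$, then $t_{\rm rel}\asymp(n\log\log n/\log n)^3$.

(b) If $\delta=n^{-a}$ with $a>0$ fixed, then $t_{\rm rel}\asymp(1+a)^3$, with constants independent of $a$.

For any inputs, and data generated without a nugget, the expected KL divergence from the exact posterior of $\theta$ to its posterior with nugget $\delta$ is at most $Cn\delta^2$.

*Proof.* See Appendix.

For $a>1/2$ the two laws of the data merge in total variation. Part (b) then also applies to data generated without a nugget.

### 4.3 Discrete length-scale priors

We now consider the sampler as specified in [1]. Here $f\sim\mathrm N(0,\sigma^2(K_\rho+\delta I))$, the parameters $\tau$ and $\sigma^{-2}$ have independent gamma priors, and $\rho$ is uniform on a fixed grid $\rho_1<\dots<\rho_J$ with $J\ge2$. Put $M=\operatorname{tr}K_{\rho_J}(K_{\rho_J}+\delta I)^{-1}$.

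**Theorem 4.3.** There are $c,C>0$, depending only on the grid, with the following property. Let the inputs be arbitrary, let $0\le\delta\le1/n$, and suppose that $M\ge C\log n/\log\log n$. Draw the data from this model conditionally on $\rho\ne\rho_J$. Then $t_{\rm rel}\ge\exp(cM^2)$ with probability tending to one. In particular, $t_{\rm rel}\ge\exp(cn^2)$ for the exact sampler.

*Proof.* See Appendix.

### 4.4 Additional considerations

**The conjugate variance step.** When the nugget is multiplied by $\sigma^2$, the full conditional of $\sigma^{-2}$ is a gamma law with shape at least $n/2$. The conditional variance of $\log\sigma^2$ is then $\mathcal O(1/n)$. By Lemma A.3, $t_{\rm rel}\gtrsim n\operatorname{Var}(\log\sigma^2\mid y)$ for every grid and nugget. This is why (1) uses an unscaled nugget.

**The cost of an iteration.** The updates of $s$ and $t$ can be made exactly by rejection. Up to the bounded prior term, each log density is a nondecreasing function plus a function with Lipschitz constant $\mathcal O(m_f^2)$.

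Cut the range into cells of length about $m_f^{-2}$, and halve the last cell repeatedly until the log density varies by $\mathcal O(1)$ on it. A constant times the density at the right end of each cell is an envelope. Its mass on any cell but the last is at most a constant times the target's mass on the next cell. For $\delta>0$, a draw therefore takes $\mathcal O(m_f^2+\log(2+\|f\|^2/\delta))$ evaluations of a Gaussian density on average.

In the setting of Corollary 4.2(b), a run from the start in Theorem 4.1 thus uses only polylogarithmically many of the nearly linear operations of [1, 2].

**Other likelihoods.** Part 3 of the proof of Theorem 4.1 bounds the step in $t$ using only the prior of $f$. For any likelihood that is free of $(s,t)$, such as the probit, it gives $t_{\rm rel}\gtrsim m_f^3\operatorname{Var}(t\mid y)$ with high probability under the model.

## 5 Discussion

The accuracy of a GP sampler cannot be chosen separately from its running time, even when the cost of an iteration hardly depends on that accuracy. Fast linear algebra does not make the exact sampler scalable. With a continuous length-scale prior and a polynomially small unscaled nugget, the relaxation time on a regular design is bounded.

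The results treat the linear algebra as exact, and they assume a correctly specified model with univariate inputs. Theorem 4.1 also assumes a compact parameter set. The constants are not optimized and $m_y$ grows very slowly, so the theorems give rates rather than numerical predictions. Multivariate inputs and misspecified regression functions remain open.

## Appendix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. We use two facts from [21]. Marginals of log-concave densities are log-concave. If a density $e^{-V}$ on a convex set has $\nabla^2V\succeq\kappa^{-1}I$, then $\operatorname{Var}g\le\kappa\,\mathbb E|\nabla g|^2$.

### A.1 Proof of Theorem 3.1

By (2), $T_t\succeq0$, and the block matrix with rows $(\Sigma,\partial_w\Sigma)$ and $(\partial_w\Sigma,\partial_w^2\Sigma)$ is positive semidefinite. Its Schur complement gives $U_w\succeq0$.

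**Part 1: no nugget.** Let $v=0$, with $k$ inputs. Put $K=K_\rho$ and
$$
\alpha_i=\sqrt{2\rho}\,x_i,\qquad\Lambda=\operatorname{diag}(\alpha_i),\qquad b=\sum_i\alpha_i^2\le2\rho k,\qquad A=K^{1/2}\Lambda K^{-1/2}.
$$
Let $\Phi$ have columns $e^{-\alpha_i^2/2}(\alpha_i^j/\sqrt{j!})_{j\ge0}\in\ell^2$, so that $K=\Phi^T\Phi$ [15]. Let $\mathsf a$ be the annihilation operator, $(\mathsf a\xi)_j=\sqrt{j+1}\,\xi_{j+1}$. Then
$$
\mathsf a\Phi=\Phi\Lambda,\qquad\mathsf a^T\mathsf a=\operatorname{diag}(0,1,2,\dots),\qquad\mathsf a\mathsf a^T=\mathsf a^T\mathsf a+I .
$$
The columns of $\Phi$ lie in the domains of all these operators.

The isometry $Q=\Phi K^{-1/2}$ satisfies $\mathsf aQ=QA$. Hence $A^TA=Q^T\mathsf a^T\mathsf aQ$ and $AA^T\preceq Q^T\mathsf a\mathsf a^TQ$. The trace of a $k$-dimensional compression is at least the sum of the $k$ smallest eigenvalues, so
$$
\operatorname{tr}A^TA\ge\binom k2,\qquad AA^T-A^TA\preceq I .\tag{3}
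$$

Choose an orthonormal basis in which $A$ is upper triangular, with diagonal $(\alpha_i)$ and nonnegative superdiagonal. Taking the trace of the leading $j\times j$ block in the second inequality of (3) gives
$$
\sum_{i\le j<l}A_{il}^2\le j .
$$
Summing over $j$ gives $\sum_{i<l}(l-i)A_{il}^2\le\binom k2$. The first inequality of (3) gives $\sum_{i<l}A_{il}^2\ge\binom k2-b$. Therefore
$$
0\le\operatorname{tr}A^TA-\binom k2\le b,\qquad\sum_{l\ge i+2}A_{il}^2\le b,\qquad\sum_{j<k}(j-A_{j,j+1}^2)\le2b .
$$
Let $A_0$ have superdiagonal entries $\sqrt j$ and zeros elsewhere. Since $0\le A_{j,j+1}\le\sqrt j$, we have $(\sqrt j-A_{j,j+1})^2\le j-A_{j,j+1}^2$. Thus
$$
\|A-A_0\|_F^2\le4b\lesssim k,\qquad\|A\|\lesssim\sqrt k .
$$

Replacing $A$ by $A_0$ therefore changes the trace of a word of length four in $A,A^T$ by $\mathcal O(k^{5/2})$. For $A_0$, that trace is $k^3/3+\mathcal O(k^2)$ if the word has two letters of each kind, and zero otherwise. Words of length two have trace $\mathcal O(k^2)$.

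Write $d_{ij}=\alpha_i-\alpha_j$. Differentiation gives
$$
\partial_tG_{ij}=\tfrac\rho2(1-d_{ij}^2)G_{ij},\qquad\partial_t^2G_{ij}=\tfrac{\rho^2}4(d_{ij}^4-6d_{ij}^2+3)G_{ij}.
$$
Also $K^{-1/2}\Lambda^pK\Lambda^qK^{-1/2}=(A^T)^pA^q$. In particular,
$$
T_t=\tfrac\rho2\{I+2A^TA-A^2-(A^T)^2\}.
$$
In both $T_t^2$ and $T_t^2+U_t$, the balanced words of length four have total coefficient $6\rho^2/4$. Since $\operatorname{tr}A^2=b$, we conclude that
$$
\begin{aligned}
\|T_t\|&\lesssim k,&\operatorname{tr}T_t&=\tfrac12\rho k^2+\mathcal O(k),\\
\operatorname{tr}U_t&\lesssim k^{5/2},&\operatorname{tr}T_t^2&=\tfrac12\rho^2k^3+\mathcal O(k^{5/2}).
\end{aligned}\tag{4}
$$
As $T_w=w_sI+w_tT_t$ and $U_w=w_t^2U_t$, this proves the theorem for $v=0$.

**Part 2: eigenvalue decay.** Let $K_{<j}$ be the contribution to $K$ of the first $j$ rows of $\Phi$. It has rank at most $j$, and
$$
\Lambda K\Lambda=\Phi^T\mathsf a^T\mathsf a\Phi\succeq j(K-K_{<j}).
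$$
Hence $j\lambda_{i+j}(K)\le\lambda_i(\Lambda K\Lambda)\le2\rho\lambda_i(K)$. The eigenvalues at least halve every $\lceil4\rho\rceil$ steps. With $p_i=\lambda_i(G)/(\lambda_i(G)+v)$, it follows that
$$
\sum_ip_i(1-p_i)\le C\quad\text{for every }v>0 .\tag{5}
$$

**Part 3: positive nugget.** Expand in principal minors:
$$
\det(G+vI)=\sum_{S\subseteq\{1,\dots,n\}}v^{n-|S|}\det G_S .\tag{6}
$$
Draw $S$ with probability proportional to its term; this is a determinantal point process [17]. By (6),
$$
\mathbb Ee^{\xi|S|}=\prod_i(1-p_i+p_ie^\xi).
$$
So $\mathbb E|S|=m$. The second derivative of the logarithm of this product is the sum in (5) at level $ve^{-\xi}$. Consequently
$$
\Pr\big(\big||S|-m\big|\ge x\big)\le2e^{-cx^2}.\tag{7}
$$

Along any smooth path of positive definite matrices $G$, (6) gives
$$
\begin{aligned}
(\log\det\Sigma)'&=\mathbb E(\log\det G_S)',\\
(\log\det\Sigma)''&=\mathbb E(\log\det G_S)''+\operatorname{Var}(\log\det G_S)' .
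\end{aligned}
$$
Let $T_{w,S}$ and $U_{w,S}$ be the matrices of Part 1 for the inputs in $S$. Apply these identities to the parameter path in direction $w$, and then to the path $G+\varepsilon\,\partial_wG$. We obtain
$$
\begin{aligned}
\operatorname{tr}T_w&=\mathbb E\operatorname{tr}T_{w,S},\\
\operatorname{tr}U_w&=\mathbb E\operatorname{tr}U_{w,S}+\operatorname{Var}\operatorname{tr}T_{w,S},\\
\operatorname{tr}T_w^2&=\mathbb E\operatorname{tr}T_{w,S}^2-\operatorname{Var}\operatorname{tr}T_{w,S}.
\end{aligned}
$$
By (4) and (7), $\operatorname{Var}\operatorname{tr}T_{w,S}\lesssim w_s^2+(1+m)^2w_t^2$. Averaging (4) now proves (b) and (c). It also gives $\operatorname{tr}T_t=\frac12\rho m^2+\mathcal O(1+m)$, for every $m$.

Next, $\partial_tm=\operatorname{Cov}(|S|,\operatorname{tr}T_{t,S})=\mathcal O(1+m)$ and $\partial_sm=-v\,\partial_vm=\operatorname{Var}|S|=\mathcal O(1)$. Integration proves the last assertion of the theorem.

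**Part 4: the operator norm.** Write the first bound of (4) as $\|T_{t,S}\|\le C_1|S|$, and let $0\le\varepsilon\le1/(4C_1m)$. Applying (6) to $G-\varepsilon\,\partial_tG$ gives
$$
\det(I-\varepsilon T_t)=\mathbb E\det(I-\varepsilon T_{t,S}).
$$
If $|S|\le2m$, the determinant on the right is at least $4^{-m}$. If $|S|=k>2m$, its modulus is at most $e^{k^2/m}$. By (7), the latter terms contribute at most $e^{-cm^2}$ in total when $m$ is large. The left side is therefore positive for all these $\varepsilon$, and so $\|T_t\|\le4C_1m$. ∎

We record a consequence. Let $\Sigma'$ be obtained from $\Sigma$ by increasing one coordinate by $h$, and let $e^{l_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Integrating the bounds on $T_t$ and $T_s$ gives
$$
\begin{aligned}
0\le l_i&\lesssim mh,&\textstyle\sum_il_i&\lesssim m^2h&&\text{for }t,\\
0\le l_i&\le h,&\textstyle\sum_il_i&\lesssim mh&&\text{for }s.
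\end{aligned}\tag{8}
$$
All these estimates also hold on a slightly larger box.

**Lemma A.1.** Let $L=\log(n/v)\to\infty$. For every design, $m(v)\le(1+o(1))\min(n,L/\log L)$. Equality holds for equally spaced inputs.

*Proof.* We have $\sum_{i>j}\lambda_i(K)\le\operatorname{tr}(K-K_{<j})\le n(2\rho)^j/j!$. Hence $m(v)\le j+Ce^L(2\rho)^j/j!$. Taking $j=\lceil(1+\varepsilon)L/\log L\rceil$ gives the upper bound.

For $j\le n$, equally spaced inputs contain $\lfloor n/j\rfloor$ disjoint arithmetic progressions of $j$ points with spacing at least $1/j$. The Lagrange polynomials of each progression have coefficients at most $e^{Cj}$. So every polynomial $p$ of degree less than $j$ whose coefficient vector has unit length satisfies $\sum_ip(x_i)^2\ge ne^{-Cj}$. It follows that
$$
\lambda_j(K)\ge\lambda_j(K_{<j})\ge ne^{-Cj}/j! .
$$
For $j=\min(n,\lfloor(1-\varepsilon)L/\log L\rfloor)$ this gives $\lambda_j(K)/v\to\infty$, which proves the lower bound. ∎

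### A.2 The shape of the likelihood

We treat two observation models together, calling the observation $y$ in both.

- **Case Y.** $\Sigma=G+(\delta+e^r)I$ with $\delta\le\delta_0$. Put $m=m_y$, $z=(s,mt,r)$ and $H=\operatorname{diag}(m,m,n)$.
- **Case F.** $\Sigma=G+vI$ with $v\ge0$ known. Put $m=m(v)$ at any fixed point of the box, $z=(s,mt)$ and $H=\operatorname{diag}(m,m)$.

Let $V(z)=\frac12\log\det\Sigma+\frac12y^T\Sigma^{-1}y$, and let $\partial_i$ denote differentiation in $z_i$. The true value $z^*$ is any point of the box, and $\Sigma_*$ is its covariance.

**Proposition A.2.** There are constants $u\ge1$ and $\delta_0>0$ such that, for $m\ge C$, the following hold with probability at least $1-Cm^{-5}$.

(i) $cH\preceq\nabla^2V\preceq CH$ on the slab $Z=\{|z_2-z_2^*|\le u\}$.

(ii) $\partial_2V\ge cm$ where $z_2\ge z_2^*+u$, and $\partial_2V\le-cm$ where $z_2\le z_2^*-u$.

(iii) $|\partial_1V|+|\partial_2V|\le Cm$ where $z_2\ge z_2^*-u$.

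*Proof.* We choose $u$ first, then $\delta_0\le1$, and finally take $m$ large. In Case Y, Lemma A.1 shows that $m/n$ is then small. Put
$$
\zeta=\Sigma^{-1/2}y\sim\mathrm N(0,D),\qquad D=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}.
$$
Changing $s$ or $r$ changes $\Sigma$ by at most a constant factor. By (8) and monotonicity,
$$
\|D\|\le Ce^{C(z_2^*-z_2)_+},\qquad\|D^{-1}\|\le Ce^{C(z_2-z_2^*)_+}.\tag{9}
$$

**Part 1: fluctuations.** Let $B_j=m^{-j}\Sigma^{-1/2}(\partial_t^jG)\Sigma^{-1/2}$, which is positive semidefinite by (2). If $\Sigma'$ is obtained by increasing $t$ by $1/m$, then
$$
\sum_{j\ge1}B_j/j!=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I .
$$
By (8), $\|B_j\|\lesssim1$ and $\|B_j\|_1\lesssim m$ for $1\le j\le3$. The same holds for $B_0=T_s$.

Each partial derivative of $V$ of order one to three is therefore a deterministic $\mathcal O(m)$ term plus $\zeta^TB\zeta$, where $\|B\|\lesssim1$ and $\|B\|_1\lesssim m$. For derivatives in $r$ alone, replace $m$ by $n$. The centered $L^{24}$ norm of a Gaussian quadratic form is at most a constant times its standard deviation. Here that is at most $C\|B\|_F\|D\|\lesssim\sqrt m\,\|D\|$.

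The region $z_2\ge z_2^*-u$ is a union of $\mathcal O(m)$ boxes with sides of order one. Apply the Sobolev embedding $W^{1,24}\subset C^0$ on each box, and then Markov's inequality. Outside an event of probability $\mathcal O_u(m\cdot m^{12}/m^{18})$, all first and second derivatives of $V$ on this region are within $m^{3/4}$ of their means. For derivatives in $r$ alone, the bound is $n^{1/2}m^{1/4}$. This proves (iii).

On the whole box, the same argument and (9) give
$$
\sup|\nabla\partial_2V|\le e^{C_2m}\tag{10}
$$
with probability at least $1-e^{-m}$. The constant $C_2$ does not depend on $u$, and neither do the constants in Parts 2 and 3.

**Part 2: to the left of the slab.** Write $T=T_t$, so that
$$
\partial_2V=(\operatorname{tr}T-\zeta^TT\zeta)/(2m).
$$
If $z_2\le z_2^*-u$, monotonicity and convexity in $t$ give $\Sigma_*\succeq c\{\Sigma+(u/m)\partial_t\Sigma\}$. Hence $T^{1/2}\zeta$ has covariance at least $(cu/m)T^2$.

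By Theorem 3.1, $\|T\|\lesssim m$, $\operatorname{tr}T\lesssim m^2$ and $\operatorname{tr}T^2\gtrsim m^3$. So at least $cm$ eigenvalues of $T$ exceed $cm$. Therefore
$$
\Pr(\zeta^TT\zeta\le3\operatorname{tr}T)\le e^{3\operatorname{tr}T/m}\,\mathbb Ee^{-\zeta^TT\zeta/m}\le e^{Cm}(1+cu)^{-cm}.
$$
The region has a net of mesh $e^{-C_2m}$ with at most $e^{Cm}$ points. If $u$ is a large constant, then with probability at least $1-e^{-m}$ we have $\partial_2V\le-\operatorname{tr}T/m\le-cm$ at every net point. By (10), the bound extends to the whole region.

**Part 3: to the right of the slab.** Let $z_2\ge z_2^*+u$. For $0\le x\le u$, let $\Sigma_x$ be the covariance with $z_2$ replaced by $z_2-u+x$. Put $\psi(x)=\operatorname{tr}\Sigma_x^{-1}\Sigma_0$.

Since $\Sigma_0$ dominates its multiple of the identity, $\psi(u)\ge n-Cm=\psi(0)-Cm$. Since $\Sigma_0\preceq\Sigma_x$, Theorem 3.1(c) gives
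$$
\psi''(x)=m^{-2}\operatorname{tr}\{(T_t^2-U_t)\Sigma_x^{-1/2}\Sigma_0\Sigma_x^{-1/2}\}\ge-C\sqrt m .
$$
Together these imply $-\psi'(u)\le Cm/u+Cu\sqrt m$.

Now $\Sigma_*\preceq C\Sigma_0$, so $\operatorname{tr}(T_tD)/m\le-C\psi'(u)$. For large $u$, and then large $m$,
$$
\mathbb E\,\partial_2V=(\operatorname{tr}T_t-\operatorname{tr}T_tD)/(2m)\ge cm .
$$
Part 1 completes the proof of (ii).

**Part 4: the slab.** For a direction $w$ in the coordinates $z$,
$$
2\,\mathbb E\,\partial_w^2V=\operatorname{tr}(T_w^2D)+\operatorname{tr}\{U_w(I-D)\}.\tag{11}
$$
In Case F, Theorem 3.1 gives $\operatorname{tr}T_w^2\asymp w^THw$ and $\operatorname{tr}U_w\lesssim m^{-1/2}w^THw$.

In Case Y, the Schur complement argument still gives $U_w\succeq0$. Also $T_r=\beta(I-T_s)$, where $\beta=e^r/(\delta+e^r)\ge1-C\delta_0$. Hence
$$
\operatorname{tr}T_r^2\asymp n,\qquad\operatorname{tr}U_r\le\operatorname{tr}(I-T_r)\lesssim\delta_0n+m .
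$$
The cross terms of $\operatorname{tr}T_w^2$ between $r$ and the other coordinates have coefficients $\mathcal O(m)$, which is small compared with $\sqrt{mn}$. Since $w\mapsto\operatorname{tr}U_w$ is a nonnegative quadratic form, we obtain
$$
\operatorname{tr}T_w^2\asymp w^THw,\qquad\operatorname{tr}U_w\lesssim(m^{-1/2}+\delta_0+m/n)\,w^THw .
$$

On $Z$, (9) bounds $D$ and $D^{-1}$ in terms of $u$. For small $\delta_0$ and large $m$, the first term of (11) therefore dominates. Part 1 now gives (i). ∎

*Proof of Corollary 3.2.* Use Case F, with $m$ evaluated at the truth. Each directional derivative of $V$ at $z^*$ is a centered quadratic form in a standard normal vector. For a unit direction, its matrix has operator norm $\mathcal O(1)$ and Frobenius norm of order $\sqrt m$. By Lyapunov's theorem, $m^{-1/2}\nabla V(z^*)$ is asymptotically normal.

By (i) and (ii), the minimizer $\hat z$ lies in $Z$ and satisfies $|\hat z-z^*|\lesssim|\nabla V(z^*)|/m=\mathcal O_P(m^{-1/2})$. By Part 1, $\nabla^2V$ differs on this neighborhood from the Fisher information at $z^*$ by $o_P(m)$. Taylor expansion of $\nabla V(\hat z)=0$ gives asymptotic normality with the inverse information as covariance.

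By Theorem 3.1(b), the information for $(m^{1/2}s,\ m^{3/2}\log\rho)$ tends to $\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Finally, $\log\sigma^2=s+\frac12\log\rho$, and the error in the second term is negligible. ∎

### A.3 Lemmas on Gibbs updates

Let $\Pi_1,\dots,\Pi_4$ be the posterior conditional expectations given all blocks but one. They are orthogonal projections, and $P$ is their product. Put
$$
\mathcal E(g)=\sum_j\|g-\Pi_jg\|^2,\qquad R=\sup_g\frac{\operatorname{Var}g}{\mathcal E(g)} .
$$
The first lemma is a comparison of scan orders of the kind studied in [18].

**Lemma A.3.** $R/4\le t_{\rm rel}\le1+14R$.

*Proof.* Let $g_0=g$ have mean zero. Let $g_1,g_2,\dots$ result from applying the projections successively, indexed cyclically in the order applied. By Pythagoras,
$$
\sum_{j\le l}\|g_{j-1}-g_j\|^2=\|g\|^2-\|g_l\|^2 .
$$
Since $\|g-\Pi_jg\|\le\|g-g_j\|$, we get $\mathcal E(g)\le10(\|g\|^2-\|Pg\|^2)$. Thus $\|Pg\|^2\le\{1-1/(10R)\}\|g\|^2$, which gives the upper bound.

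For the lower bound, the Cauchy–Schwarz inequality gives
$$
\langle g,g-P^kg\rangle=\sum_{j\le4k}\langle g-\Pi_jg,\ g_{j-1}-g_j\rangle\le\sqrt{k\,\mathcal E(g)}\,\|g\| .
$$
At $k=t_{\rm rel}$ the left side is at least $\|g\|^2/2$. ∎

The next lemma holds for every data vector. This is what allows us to control the sampler far from the truth.

**Lemma A.4.** Let $0\prec\Sigma\preceq\Sigma'$, and let $e^{l_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Put $L=\sum_il_i$, and suppose that $L\max_il_i\le1/4$. Write $\phi_\Sigma$ for the $\mathrm N(0,\Sigma)$ density. For any $y$ and any $\Gamma\succ0$, put
$$
p(f)=\phi_\Sigma(f)\phi_\Gamma(y-f),\qquad p'(f)=\phi_{\Sigma'}(f)\phi_\Gamma(y-f).
$$
Then $\int\min(p,p')\ge\frac14\min(\int p,\int p')$.

*Proof.* Under the density proportional to $p$, we have $f=\mu+\Omega^{1/2}\xi$, where $\xi$ is standard normal and $\Omega\preceq\Sigma$. Put $B=\Sigma^{-1}-\Sigma'^{-1}\succeq0$ and
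$$
Y=\log(p'/p)=\tfrac12(f^TBf-L).
$$
We must show that $\mathbb E\min(1,e^Y)\ge\frac14\min(1,\mathbb Ee^Y)$.

If $\mu^TB\mu\ge L$, symmetry of $\xi$ gives $\Pr(Y\ge0)\ge1/2$, which suffices.

Otherwise, write
$$
Y_0=Y-\mathbb EY=q^T\xi+\tfrac12(\xi^TF\xi-\operatorname{tr}F),\qquad q=\Omega^{1/2}B\mu,\quad F=\Omega^{1/2}B\Omega^{1/2}.
$$
We have $B^{1/2}\Omega B^{1/2}\preceq B^{1/2}\Sigma B^{1/2}$, and the latter matrix has eigenvalues $1-e^{-l_i}\le l_i$. Hence $\|F\|_F^2\le1/4$ and $|q|^2\le\mu^TB\mu\,\max_il_i\le1/4$.

It follows that $\operatorname{Var}Y_0\le3/8$. Gaussian integration gives $\log\mathbb Ee^{Y_0}\le|q|^2+\frac12\|F\|_F^2\le3/8$. Therefore
$$
\mathbb E\min(1,e^Y)\ge\min(1,e^{\mathbb EY})\big(1-\tfrac12\mathbb E|Y_0|\big)\ge\tfrac23e^{-3/8}\min(1,\mathbb Ee^Y).\qquad∎
$$

A continuous positive unimodal density $\mu$ on a compact interval has *tail scale* $\ell$ if, at each $x$, the mass beyond $x$ on the side away from the mode is at most $\ell\mu(x)$. Its tails then decay at rate $1/\ell$, so its variance is $\mathcal O(\ell^2)$.

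A log-concave density has monotone hazard rates, and so has tail scale $1/\max\mu$. For every density, $1/\max\mu$ is at most $\sqrt{12}$ times the standard deviation.

**Lemma A.5.** Let $(X,F)$ have joint density $p$, and let the density $\mu$ of $X$ have tail scale $\ell$. Suppose that
$$
\int\min\{p(x,f),p(x',f)\}\,df\ge\tfrac14\min\{\mu(x),\mu(x')\}\quad\text{whenever }|x-x'|\le h .
$$
Then, with an absolute constant $C$,
$$
\operatorname{Var}g(X)\le C(1+\ell/h+\ell\max\mu)^2\,\mathbb E\operatorname{Var}\{g(X)\mid F\}.
$$

*Proof.* Put $e(x)=8\int\{g(x)-\mathbb E(g\mid F=f)\}^2p(x,f)\,df$. The hypothesis implies
$$
\{g(x)-g(x')\}^2\min\{\mu(x),\mu(x')\}\le e(x)+e(x')\quad\text{for }|x-x'|\le h .\tag{12}
$$
Replace $h$ by $\min(h,1/\max\mu)$, and put $L=1+\ell/h$. Choose an interval $I_0$ of length $h$ that contains the mode and on which $\mu$ is at least as large as anywhere else. Let $\bar x\in I_0$ be congruent to $x$ modulo $h$.

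We use a discrete Hardy inequality, as in [19]. Fix $\bar x$, and write $\mu_j=\mu(\bar x+jh)$ and $g_j=g(\bar x+jh)-g(\bar x)$ for $j\ge0$. The $\mu_j$ are nonincreasing, and $\sum_{i\ge j}\mu_i\le L\mu_j$ for $j\ge1$. Summation by parts and the Cauchy–Schwarz inequality give
$$
\sum_j\mu_jg_j^2\le L\sum_{j\ge1}\mu_j|g_j^2-g_{j-1}^2|\le2L\Big\{\sum_{j\ge1}\mu_j(g_j-g_{j-1})^2\Big\}^{1/2}\Big\{\sum_j\mu_jg_j^2\Big\}^{1/2}.
$$
The same holds to the left of $I_0$. Integrating over $\bar x$ and using (12) gives
$$
\mathbb E\{g(X)-g(\bar X)\}^2\le8L^2\textstyle\int e .
$$

The density $\bar\mu$ of $\bar X$ satisfies both $\bar\mu\le3L\mu$ and $\bar\mu\le\mu+1/h\le2/h$. So (12) also gives
$$
\operatorname{Var}g(\bar X)=\tfrac12\iint\{g(x)-g(x')\}^2\bar\mu(x)\bar\mu(x')\,dx\,dx'\le6L\textstyle\int e .
$$
Combining the two bounds proves the lemma. ∎

The last lemma is a variance version, on a box, of a result in [20].

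**Lemma A.6.** Let $z$ have density proportional to $e^{-V}$ on a box of dimension at most three, with $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Then
$$
\operatorname{Var}g\le C_\kappa\sum_i\mathbb E\operatorname{Var}(g\mid z_{-i}).
$$

*Proof.* The marginal of $z_1$ is log-concave with variance at most $\kappa$. The conditional laws of $z_{-1}$, indexed by $z_1$, have Fisher information $\operatorname{Var}(\partial_1V\mid z_1)\le\kappa^3$. They are therefore within total variation $1/2$ when $|z_1-z_1'|\le\kappa^{-3/2}$.

Lemma A.5 now shows that the maximal correlation $\varrho$ between $z_1$ and $z_{-1}$ is at most $1-c_\kappa$. On functions of mean zero, the sum of the two conditional expectation operators has norm at most $1+\varrho$. Hence
$$
(1-\varrho)\operatorname{Var}g\le\mathbb E\operatorname{Var}(g\mid z_{-1})+\mathbb E\operatorname{Var}(g\mid z_1).
$$
Apply induction on the dimension to the last term. ∎

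### A.4 Proof of Theorem 4.1

By Lemma A.3, it suffices to show that $R\asymp(m_f/m_y)^3$. The variance and each term of $\mathcal E$ are infima of integrals of squares. A bounded change of prior density therefore changes $R$ by a bounded factor, and it does the same to the law of $y$. We may thus take the prior to be uniform.

Write $m=m_y$, and use the coordinates $z$ of Case Y. With probability $1-\mathcal O(1/m)$, the conclusions of Proposition A.2 hold and the interval $[z_2^*-u,z_2^*+u]$ lies in the range of $z_2$. We work on this event. The posterior density of $z$ is proportional to $e^{-V}$.

**Part 1: coordinate lines.** Consider the conditional density of $z_2$ given $z_{-2}$. By (i) and (ii), it is unimodal with its mode inside $Z$. The lower Hessian bound and (ii) give it tail scale $\mathcal O(m^{-1/2})$. The upper Hessian bound shows that its maximum is $\mathcal O(\sqrt m)$. By (ii), its mass outside $Z$ is then $\mathcal O(m^{-1/2})$, and so at most $1/2$.

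A line in direction $z_1$ or $z_3$ that meets $Z$ lies entirely in $Z$. By (i), the conditional density on it is log-concave. Its tail scale $1/\max\mu$ is $\mathcal O(m^{-1/2})$ for $z_1$ and $\mathcal O(n^{-1/2})$ for $z_3$.

By (8) at level $v=\delta$ and Lemma A.4, the pair $(z_i,f)$, conditional on $z_{-i}$, satisfies the hypothesis of Lemma A.5 with
$$
h_1=cm_f^{-1/2},\qquad h_2=c\,m\,m_f^{-3/2},\qquad h_3=cn^{-1/2}.
$$
For $i=3$, apply Lemma A.4 to $y-f$, whose prior covariance is $e^rI$.

The three squared ratios of tail scale to step are $\mathcal O(m_f/m)$, $\mathcal O((m_f/m)^3)$ and $\mathcal O(1)$. On all these lines, every function $\varphi(z)$ therefore satisfies
$$
\operatorname{Var}(\varphi\mid z_{-i})\lesssim(m_f/m)^3\,\mathbb E\{\operatorname{Var}(\varphi\mid f,z_{-i})\mid z_{-i}\}.\tag{13}
$$

**Part 2: the upper bound.** Let $\varphi_0$ be the posterior mean of $\varphi$ given $Z$. Each $z_2$-line gives $Z$ mass at least $1/2$, so
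$$
\mathbb E(\varphi-\varphi_0)^2\le5\,\mathbb E\operatorname{Var}(\varphi\mid z_{-2})+4\,\mathbb E\{(\varphi-\varphi_0)^21_Z\}.
$$
Apply Lemma A.6 to the last term, after rescaling $Z$ by $H^{1/2}$. The variance on part of a line, multiplied by the mass of that part, is at most the variance on the whole line. Thus (13) gives
$$
\operatorname{Var}\varphi\lesssim(m_f/m)^3\,\mathcal E(\varphi).
$$

For a general $g(f,z)$, take $\varphi=\mathbb E(g\mid z)$. Then $\|g-\varphi\|^2\le\mathcal E(g)$, and
$$
\mathcal E(\varphi)\le2\mathcal E(g)+8\|g-\varphi\|^2\le10\,\mathcal E(g).
$$
Since $\operatorname{Var}g=\|g-\varphi\|^2+\operatorname{Var}\varphi$, we obtain $R\lesssim(m_f/m)^3$.

**Part 3: the lower bound.** Take $g=t$. The density bound in Part 1 gives $\operatorname{Var}(t\mid y)\gtrsim m^{-3}$. Also
$$
\mathcal E(t)=\mathbb E\{\operatorname{Var}(t\mid f,s)\mid y\}.
$$

Apply Case F of Proposition A.2 to $f$, with $v=\delta$. On its event, the density of $t$ given $(f,s)$ has tail scale $\mathcal O(m_f^{-3/2})$ for every $s$. Hence the set
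$$
\mathcal B=\{f:\ \sup_s\operatorname{Var}(t\mid f,s)>Cm_f^{-3}\}
$$
has prior probability $\mathcal O(m_f^{-5})$. By Markov's inequality, $\Pr(f\in\mathcal B\mid y)\le m_f^{-3}$ with probability $1-\mathcal O(m_f^{-2})$. Since $t$ is bounded, $\mathcal E(t)\lesssim m_f^{-3}$ on that event. Thus $R\gtrsim(m_f/m)^3$.

**Part 4: the starting distribution.** The normalized score $H^{-1/2}\nabla V(z^*)$ has bounded second moment. By Part 1 and (i),
$$
\int e^{-V}\le2\int_Ze^{-V}\le\frac{e^{-V(z^*)+\mathcal O_P(1)}}{m\sqrt n}.
$$
Move from $z^*$ to any point of the starting set, changing $r$ first. By (i), that change raises $V$ by $\mathcal O_P(1)$. By (iii), the remaining changes raise it by $\mathcal O(m^2)$. The starting density of $z$ is $\mathcal O(\sqrt n)$, so $\log W=\mathcal O_P(m^2)$. ∎

*Proof of Corollary 4.2.* Lemma A.1 gives $m_y\sim\log n/\log\log n$. We have $m_f=n$ in (a), and $m_f\sim(1+a)m_y$ in (b). Both statements now follow from Theorem 4.1.

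For fixed $\theta$, the KL divergence between the two laws of $y$ is
$$
\tfrac12\sum_i\Big\{\log(1+b_i)-\frac{b_i}{1+b_i}\Big\}\le\frac{n\tau^2\delta^2}4,\qquad b_i=\frac\delta{\lambda_i(G)+\tau^{-1}} .
$$
Average over the prior and apply the chain rule for KL divergence. ∎

### A.5 Proof of Theorem 4.3

Let $\mathcal A=\{\rho=\rho_J\}$ and $\bar m=\log n/\log\log n$. We apply Lemma A.3 to $g=1_{\mathcal A}$. Conditioning on $\mathcal A^c$ increases probabilities by a factor of at most two.

**Part 1: the chain rarely leaves $\mathcal A$.** Put $\Sigma_j=K_{\rho_j}+\delta I$. For $j<J$, let $e^{l_i}$ be the eigenvalues of $\Sigma_j^{-1}\Sigma_J$.

By Theorem 3.1, the derivative of $\log\det(K_\rho+\delta I)$ in $\log\rho$ is $\frac12m^2+\mathcal O(m)$, where $m\asymp M$. Hence $\sum_il_i\ge cM^2$. Since $\Sigma_j\succeq\delta I$,
$$
\sum_i(1-e^{-l_i})_+\le\operatorname{tr}(I-\delta\Sigma_J^{-1})=M .
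$$
The inequality $\log\cosh(l/2)\ge l/2-(1-e^{-l})_+$ now gives
$$
\int\sqrt{\phi_{\Sigma_j}\phi_{\Sigma_J}}=\prod_i\cosh(l_i/2)^{-1/2}\le\exp\Big(-\tfrac14\sum_il_i+\tfrac12M\Big)\le e^{-cM^2}.
$$
This integral is unchanged when both covariances are multiplied by $\sigma^2$.

Only the update of $\rho$ contributes to $\mathcal E(g)$. Write $\phi_j=\phi_{\Sigma_j}$. The mean of $\mathcal E(g)$ over the prior predictive law of $y$ is
$$
\frac1J\int\frac{\phi_J\sum_{j<J}\phi_j}{\sum_j\phi_j}\le\frac1J\sum_{j<J}\int\sqrt{\phi_j\phi_J}\le e^{-cM^2}.
$$
By Markov's inequality, $\mathcal E(g)\le e^{-cM^2/2}$ with probability tending to one.

**Part 2: the posterior variance of $g$.** Fix a compact set $\mathcal K\subset(0,\infty)^2$ of values of $(\sigma^2,\tau)$, and let $\gamma=\sqrt{\rho_J/\rho_j}$. By (2),
$$
\sigma^2\Sigma_j+\tau^{-1}I\preceq\gamma\sigma^2\Sigma_J+\tau^{-1}I .
$$
We pass from the left side to the right in two steps.

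1. Increase $t$ at fixed $s$. By Theorem 3.1 and Lemma A.1, this raises the log determinant by at most $C\bar m^2$ for large $n$.
2. Increase the multiple of the identity by $(\gamma-1)\sigma^2\delta$. Since $n\delta\le1$, this raises the log determinant by $\mathcal O_{\mathcal K}(1)$.

The constant $C$ does not depend on $\mathcal K$, because $\sigma^2$ can be absorbed into the level $v$.

For every $y$, the likelihood at $(\gamma\sigma^2,\tau,\rho_J)$ is therefore at least $e^{-C\bar m^2}$ times the likelihood at $(\sigma^2,\tau,\rho_j)$. The ratio of the prior densities is bounded on $\mathcal K$. Integrating over $\mathcal K$ and summing over $j$ gives, for large $n$,
$$
\Pr(\mathcal A\mid y)\ge e^{-C\bar m^2}\Pr\{(\sigma^2,\tau)\in\mathcal K\mid y\}.
$$
By Markov's inequality, the last factor exceeds $1/2$ with probability arbitrarily close to one when $\mathcal K$ is large.

Finally, the joint probability of $\mathcal A^c$ and $\{\Pr(\mathcal A^c\mid y)<1/\bar m\}$ is at most $1/\bar m$. Hence $\operatorname{Var}(g\mid y)\ge e^{-C\bar m^2}$ with probability tending to one. Lemma A.3 gives
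$$
t_{\rm rel}\ge\tfrac14\exp(cM^2/2-C\bar m^2),
$$
which proves the theorem once $M/\bar m$ exceeds a sufficiently large constant. ∎
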